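# RIGIDITY OF KKT SUFFICIENCY FOR COMPLETE CLASSES OF NON-SMOOTH PROBLEMS IN DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a converse to the sufficiency theorems for the KKT conditions. We consider classes of inequality constrained minimax problems with continuous, tangentially convex data on a domain in $\mathbb R^n$. A class is called complete if every direction at every point is the gradient direction of a $C^1$ objective whose negative is an admissible constraint. For $n\ge3$, we show that all KKT points in a complete class are global minimizers if and only if a single local diffeomorphism makes all objectives pseudoconvex and all constraints quasiconvex, in the first-order sense. It is enough to test problems built from at most three functions. If one objective has compact sublevel sets, the map is a global change of variables that makes all feasible sets and sublevel sets convex. Examples show that the theorem fails in the plane, without completeness, and if only smooth objectives or only two functions are tested.

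*2020 Mathematics Subject Classification.* 90C26, 90C46, 26B25, 53A20.

*Key words and phrases.* Karush-Kuhn-Tucker conditions, tangentially convex function, level set, invexity, hidden convexity, projective geometry.

## 1. Introduction

Convexity turns a first-order test into a certificate of global optimality, and much of the theory of generalized convexity is a search for other classes of problems with this property. Such a class is given by a family $\mathcal F$ of objectives and a family $\mathcal G$ of constraints on a connected open set $\Omega\subseteq\mathbb R^n$. Its problems are

$$\text{(P)}\qquad \min_{x\in\Omega}\ \max_{1\le i\le p}\big(f_i(x)-b_i\big)\qquad\text{subject to } g_j(x)\le c_j,\quad j=1,\dots,m,$$

where $p\ge1$, $m\ge0$, $f_i\in\mathcal F$, $g_j\in\mathcal G$ and $b_i,c_j\in\mathbb R$.

In 2010, Lasserre [13] showed that, under Slater's condition and a non-degeneracy condition, the Karush-Kuhn-Tucker (KKT) theory needs a convex feasible set but not convex constraint functions. Non-smooth versions were given by Dutta and Lalitha [6] and Martínez-Legaz [16]. Ho [11] weakened the convexity of the feasible set and required only one strict level set of the objective to be convex. Sisarat, Wangkeeree and Lee [18] carried Ho's theorem over to tangentially convex data. Geometrically, these results all place a half-space between the strict level set and the feasible set.

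Another line of work begins with Hanson [8] and Craven [4], who replaced the vector $y-x$ by an arbitrary kernel $\eta(x,y)$. A change of variables $\varphi$ in a convex problem gives the kernel

$$\eta_\varphi(x,y):=D\varphi(x)^{-1}\big(\varphi(y)-\varphi(x)\big);\tag{1.1}$$

see also [9]. The converse theorems of Martin [14] and Martínez-Legaz [15] produce a kernel separately for each pair of points, but no change of variables.

This leaves a basic question. Can curved half-spaces support a sufficiency theory that is not convexity in other coordinates? A substitute for a half-space should be a sublevel set of an objective whose complement is an admissible feasible set. We call a class *complete* if it has such a set, defined by a $C^1$ function, through every point and with every normal direction. We assume no continuous dependence on the point or the direction, and no closure under sums.

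For complete classes and $n\ge3$ the answer is negative. Theorem 3.6 shows that KKT sufficiency, assumed only for $p+m\le3$, forces the kernel (1.1) with one local diffeomorphism $\varphi$ for the whole class. The passage from smooth to non-smooth objectives, made in [18], is decisive. If only $p=1$ is tested, there are complete classes for which no such $\varphi$ exists (Example 3.9). There are also such classes for $n=2$, even when all problems are tested (Example 3.10).

The special role of dimension three is classical in geometry. It appears in Cartan's axiom of planes [3] and in the embedding theorems of Busemann [1], Cantwell and Kay [2], and Groh [7]. These start from a metric or from incidence axioms. In optimization, Kristály, Li, López-Acedo and Nicolae [12] showed that several convexity properties force a Hadamard manifold to be Euclidean. Here no metric is given, and we do not know at the outset that two points lie on a common "line". We obtain the necessary incidence structure from KKT sufficiency, and then borrow the idea of reconstruction from two views [10]. The automatic smoothness of the resulting chart is akin to Dufour's rigidity of webs [5].

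Section 2 fixes the notation and collects three auxiliary facts. Section 3 constructs the change of variables, proves the main theorem, and gives its consequences and the counterexamples.

## 2. Preliminaries

Throughout, $\Omega\subseteq\mathbb R^n$ is nonempty, open and connected, $n\ge2$, and $k\in\{1,2,\dots,\infty\}$. The standard basis is $e_1,\dots,e_n$, and $w=(w',w_n)\in\mathbb R^{n-1}\times\mathbb R$. We write $\xi\propto\zeta$ if $\xi$ is a *positive* multiple of $\zeta$, and $\operatorname{sgn}0=0$.

A function $f$ is *tangentially convex* at $x$ if $f'(x,d):=\lim_{t\downarrow0}(f(x+td)-f(x))/t$ exists, is finite and is convex in $d$. In that case $f'(x,\cdot)$ is the support function of a nonempty compact convex set $\partial_Tf(x)$, the *tangential subdifferential*. For a finite maximum of such functions, this set is the convex hull of the subdifferentials of the active ones.

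A *class* is a pair $(\mathcal F,\mathcal G)$ of families of continuous functions on $\Omega$ that are tangentially convex at every point. A feasible point $x$ of (P), with objective $F$, is a *KKT point* if there are $\lambda_j\ge0$ with

$$0\in\partial_TF(x)+\sum_j\lambda_j\partial_Tg_j(x),\qquad\lambda_j(g_j(x)-c_j)=0 .$$

The *two-sided functions* of the class are the members of

$$\mathcal H:=\{h\in C^k(\Omega):h\in\mathcal F,\ -h\in\mathcal G\}.$$

When $\mathcal F=\mathcal G$, these are the $C^k$ functions that may be used in equality constraints. The class is *$C^k$-complete* if, for all $x\in\Omega$ and $\xi\ne0$, some $h\in\mathcal H$ has $\nabla h(x)\propto\xi$.

We shall use invariance of domain and the following three lemmas. The first is the local fundamental theorem of projective geometry.

**Lemma 2.1** ([17])**.** *Let $U\subseteq\mathbb R^d$ be an open ball, $d\ge2$. A continuous injective map $U\to\mathbb R^d$ that takes every segment into a straight line is the restriction of a projective transformation.*

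**Lemma 2.2.** *Let $s\in\{1,2,\dots,\infty\}$. All KKT points of all problems* (P) *with $p+m\le s$ are global minimizers if and only if*

$$\sum_{i=1}^p\alpha_i\xi_i+\sum_{j=1}^m\lambda_j\zeta_j\neq0\tag{2.1}$$

*whenever $p\ge1$, $p+m\le s$, $\alpha_i>0$, $\lambda_j\ge0$, $\xi_i\in\partial_Tf_i(x)$ and $\zeta_j\in\partial_Tg_j(x)$, where $f_i\in\mathcal F$, $g_j\in\mathcal G$ and $x,y\in\Omega$ satisfy $f_i(y)<f_i(x)$ and $g_j(y)\le g_j(x)$.*

*Proof.* If the sum vanishes, then $x$ is a KKT point for $b_i=f_i(x)$, $c_j=g_j(x)$, and $y$ is a better feasible point. Conversely, suppose a feasible point $y$ is better than a KKT point $x$. Then the active constraints and the active $f_i$ with positive weight violate (2.1). □

**Lemma 2.3.** *If a family of two-dimensional subspaces spans a space of dimension at least four, and any two of them share a line, then they have exactly one line in common.*

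*Proof.* Let $P_1\ne P_2$ be members, and put $\ell=P_1\cap P_2$ and $V=P_1+P_2$. A member not contained in $V$ meets $V$ in a line lying in both $P_1$ and $P_2$, that is, in $\ell$. Such a member $P_3$ exists. A member contained in $V$ shares a line with $P_3$, and this line must be $P_3\cap V=\ell$. □

## 3. Main results

In Lemmas 3.1–3.5 the class is $C^k$-complete and satisfies (2.1) for $p+m\le3$. These assumptions survive if we enlarge $\mathcal F$ and $\mathcal G$ by taking positive multiples and adding constants, and we do so. Every $\xi\neq0$ then equals $\nabla h(x)$ for some $h\in\mathcal H$.

By the case $(p,m)=(1,0)$, every critical point of $h\in\mathcal H$ is a global minimizer. Hence, if $\nabla h(x)\ne0$, the set $\{h=h(x)\}$ contains no critical point. We call it a *regular level set*.

We begin by finding the direction in which $y$ is seen from $x$. Write $x\sim y$ if $h(x)=h(y)$ for all $h\in\mathcal H$.

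**Lemma 3.1.** *For $x\not\sim y$ there is a unique unit vector $v(x,y)$ such that, for all $h\in\mathcal H$,*

$$\langle\nabla h(x),v(x,y)\rangle\ne0\ \Longrightarrow\ \operatorname{sgn}\big(h(y)-h(x)\big)=\operatorname{sgn}\langle\nabla h(x),v(x,y)\rangle .\tag{3.1}$$

*The map $v$ is continuous. Distinct points $x,y$ near any $x_0\in\Omega$ satisfy $x\not\sim y$, and $v(x,y)-\frac{y-x}{\|y-x\|}\to0$ as $x,y\to x_0$.*

*Proof.* For any $x,y\in\Omega$ put

$$A(x,y)=\{\nabla h(x):h\in\mathcal H,\ h(y)<h(x)\},$$
$$B(x,y)=\{\nabla h(x):h\in\mathcal H,\ h(y)\ge h(x)\}\cup\{0\}.$$

These cones cover $\mathbb R^n$. They are disjoint by (2.1) with $(p,m)=(1,0),(1,1)$. The cases $(2,0)$ and $(2,1)$ give $A+A\subseteq A$, and the case $(1,2)$ gives $B+B\subseteq B$. Thus $A$ and $B$ are complementary convex cones.

Let $\mathcal D$ be the open set of pairs with $A(x,y)\ne\emptyset$. For such a pair, separation gives a unique unit vector $v$ with $\langle A,v\rangle\le0\le\langle B,v\rangle$. So $\langle\nabla h(x),v\rangle<0$ implies $h(y)<h(x)$, and $\langle\nabla h(x),v\rangle>0$ implies $h(y)\ge h(x)$.

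Let $(x_l,y_l)\to(x,y)$ in $\mathcal D$ and $v(x_l,y_l)\to\bar v$. If $\langle\nabla h(x),v(x,y)\rangle<0$, then $h(y_l)<h(x_l)$ for large $l$, and hence $\langle\nabla h(x),\bar v\rangle\le0$. By completeness $\bar v=v(x,y)$, so $v$ is continuous.

If $\langle\nabla h(x),v(x,y)\rangle>0$, it follows that $h\ge h(x)$ near $y$. Equality at $y$ would put a critical point on a regular level set. This proves (3.1) on $\mathcal D$. By (3.1) and completeness, $\mathcal D$ is symmetric, so $\mathcal D=\{(x,y):x\not\sim y\}$.

Finally, let $x_l\ne y_l$ tend to $x_0$ with $(y_l-x_l)/\|y_l-x_l\|\to u$. If $\langle\nabla h(x_0),u\rangle<0$, then $h(y_l)<h(x_l)$ for large $l$. Hence $x_l\not\sim y_l$ for large $l$, and the argument above gives $v(x_l,y_l)\to u$. □

In particular, for $x\not\sim y$,

$$h(y)=h(x)\ \Longrightarrow\ \langle\nabla h(x),v(x,y)\rangle=0.\tag{3.2}$$

The converse implication is not yet available. Obtaining it is the first difficulty in Lemma 3.3.

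**Lemma 3.2.** *Let $h_1,\dots,h_r\in\mathcal H$ have independent gradients at $x$, and let $h_i(z)=h_i(x)$ for all $i$.*

(a) *The gradients are independent at $z$.*

(b) *If $r\ge2$, $h\in\mathcal H$ and $0\ne\nabla h(x)\in\operatorname{span}\{\nabla h_i(x)\}$, then $h(z)=h(x)$.*

*Proof.* (a) Suppose $\sum\lambda_i\nabla h_i(z)=0$ with some $\lambda_i>0$. Choose $y$ near $x$ with $h_i(y)<h_i(x)$ if $\lambda_i>0$, and $h_i(y)>h_i(x)$ otherwise. Then the vector $\sum_{\lambda_i>0}\lambda_i\nabla h_i(z)=\sum_{\lambda_i<0}|\lambda_i|\nabla h_i(z)$ lies in both $A(z,y)$ and $B(z,y)$, which is impossible.

(b) Write $\nabla h(x)=\sum\lambda_i\nabla h_i(x)$, that is,

$$\nabla h(x)+\sum_{\lambda_i<0}|\lambda_i|\nabla h_i(x)=\sum_{\lambda_i>0}\lambda_i\nabla h_i(x).$$

Assume first that some $\lambda_i>0$. Suppose $h(z)<h(x)$. By (a) there is $y$ near $z$ with $h(y)<h(x)$ and $\operatorname{sgn}(h_i(y)-h_i(x))=\operatorname{sgn}\lambda_i$ for all $i$. The left side then lies in $A(x,y)$ and the right side in $B(x,y)$, a contradiction. Reversing all signs excludes $h(z)>h(x)$.

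If no $\lambda_i$ is positive, say $\lambda_1<0$, take $\tilde h\in\mathcal H$ with $\nabla\tilde h(x)=\nabla h_2(x)-\nabla h_1(x)$. The first case gives $\tilde h(z)=\tilde h(x)$. Replacing $h_1$ by $\tilde h$ makes the first coefficient positive, so the first case applies again. □

An *$\mathcal H$-curve* is a common level set of $n-1$ members of $\mathcal H$ whose gradients are independent at one, hence at each, of its points. It is a closed one-dimensional submanifold of $\Omega$. By (3.2), if it contains $x\not\sim y$, then $v(x,y)$ is tangent to it at $x$.

A *flat chart* is a homeomorphism $\psi$ from an open set $N\subseteq\Omega$ onto an open ball of $\mathbb R^n$ with the following property: for each regular level set $S$, the set $\psi(S\cap N)$ coincides near each of its points with a hyperplane $\Pi$. The whole section $\Pi\cap\psi(N)$ then lies in $\psi(S\cap N)$. Indeed, the relative interior of $\Pi\cap\psi(S\cap N)$ is nonempty, open and closed in this connected section.

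**Lemma 3.3.** *If $n\ge3$, every point $x_0\in\Omega$ lies in the domain of a flat chart.*

*Proof.* For the class $(\mathcal H,-\mathcal H)$, our assumptions are preserved by restriction to a subdomain and by $C^k$ changes of variables. Take $n$ members of $\mathcal H$ as local coordinates, and then translate and dilate. By Lemma 3.1 we may assume that $\Omega$ is the ball $\|x\|<10$, that $x_0=e_1$, that the coordinate functions belong to $\mathcal H$, and that

$$x\not\sim y,\qquad\Big\|v(x,y)-\frac{y-x}{\|y-x\|}\Big\|<\delta\qquad\text{for all }x\ne y.\tag{3.3}$$

Here $\delta>0$ is as small as we wish, and the constants in $O(\delta)$ below depend only on $n$.

By (3.3), each chord of an $\mathcal H$-curve makes an angle $O(\delta)$ with the tangent lines at both of its ends. So each component of the curve is a graph of slope $O(\delta)$ over any of its tangent lines, and it continues to the boundary of the ball.

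We observe the cylinder $Z=\{\|w'\|<4,\ |w_n|<\frac12\}$ from the two points $y_\pm=\pm e_n$. Define continuous maps $\pi_\pm:Z\to\mathbb R^{n-1}$ by

$$v(y_\pm,w)\propto(\pi_\pm(w),\mp1),\qquad\text{so that}\qquad\pi_\pm(w)=\frac{w'}{1\mp w_n}+O(\delta).$$

Let $Z_0=\{w\in Z:\|w'\|<2\}$, and let $\pi$ denote either map.

*Step 1. The map $\pi$ takes each arc of an $\mathcal H$-curve in $Z$ into the segment joining the images of its endpoints.*

Otherwise some affine function is negative at the images of the endpoints and positive at the image of an inner point. It has the form $q\mapsto\langle\nabla h(y_\pm),(q,\mp1)\rangle$ with $h\in\mathcal H$. By (3.1), $h$ is nonconstant on the arc and attains its maximum over the arc at an inner point. That point is not a global minimizer, so $\nabla h$ is nonzero there, and it is normal to the curve. Lemma 3.2(b) makes $h$ constant on the curve, a contradiction.

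*Step 2. The map $\pi$ is injective on each slice $Z_0\cap\{w_n=t\}$.*

Let $u^0$ belong to the slice, and put

$$G=\{w:w_n=t,\ \|w'\|\le3,\ \pi(w)=\pi(u^0)\}.$$

This compact set lies within $O(\delta)$ of $u^0$.

Through any point of $\{w_n=t\}$ within $O(\delta)$ of $u^0$, and in any unit direction $d\perp e_n$, there passes an $\mathcal H$-curve contained in $\{w_n=t\}$: take $w_n$ as one of its defining functions. Apply Step 1 to its arc of length two centred at that point. All increments of $\pi$ along this arc are then real multiples of a single vector $d'+O(\delta)$.

Suppose that $G$ has diameter $\rho>0$ in the maximum norm. After renumbering coordinates, there are $u,u^*\in G$ with $u_1^*-u_1=\rho$. Since $n\ge3$, we can leave $u$ along a curve as above with tangent $e_1+3e_2$. Follow it to the point $w$ with $w_1=u_1^*$. Then

$$w_2-u_2=(3+O(\delta))\rho>\rho .$$

Continue from $w$ to $u^*$ along segments parallel to $e_2,\dots,e_{n-1}$, which also lie on $\mathcal H$-curves. The $n-1$ increments of $\pi$ along this path have sum zero. For small $\delta$ they are multiples of independent vectors, so they all vanish. Thus $w\in G$, contrary to the definition of $\rho$. This proves Step 2.

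By invariance of domain applied to $w\mapsto(\pi(w),w_n)$, the map $\pi$ is open on $Z_0$. Consequently, if $h\in\mathcal H$ and $\nabla h(y_\pm)\ne0$, then

$$\operatorname{sgn}\big(h(w)-h(y_\pm)\big)=\operatorname{sgn}\langle\nabla h(y_\pm),(\pi_\pm(w),\mp1)\rangle\qquad(w\in Z_0).\tag{3.4}$$

Indeed, where the inner product vanishes it takes both signs nearby, so (3.1) and continuity give $h(w)=h(y_\pm)$. In particular, the fibre of $\pi_\pm$ through $w$ in $Z_0$ lies on an $\mathcal H$-curve through $y_\pm$, with tangent $v(w,y_\pm)$ at $w$.

*Step 3. Let $S=\{h=t\}$ be a regular level set containing neither $y_+$ nor $y_-$. Then $\pi_\pm$ map $S\cap Z_0$ homeomorphically onto open sets, and $T_S=\pi_+\circ(\pi_-|_{S\cap Z_0})^{-1}$ is locally projective.*

By Lemma 3.2(b), $\langle\nabla h(w),v(w,y_\pm)\rangle\neq0$ for $w\in S\cap Z_0$. If a second point $\tilde w\in S\cap Z_0$ lay in the fibre of $w$, then $v(w,\tilde w)$ would be parallel to $v(w,y_\pm)$, contrary to (3.2). Invariance of domain gives the first assertion.

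A straight line in $\mathbb R^{n-1}$ is given by $n-2$ independent affine equations. By (3.4), its preimage under $\pi_-$ in $Z_0$ lies in a common level set, through $y_-$, of $n-2$ members of $\mathcal H$. At a point $w\in S$ of this preimage, their gradients are independent by Lemma 3.2(a) and orthogonal to $v(w,y_-)$ by (3.2). The vector $\nabla h(w)$ is not orthogonal to $v(w,y_-)$. So the preimage in $S\cap Z_0$ of a segment in the domain of $T_S$ is an arc of an $\mathcal H$-curve. Step 1 and Lemma 2.1 give the second assertion.

*Step 4. There is an invertible matrix $Q$ with $\pi_+\propto Q\pi_-$ on $Z_0$.*

The $w_n$-axis is an $\mathcal H$-curve, so $\pi_\pm(0)=0$. Step 3 for $S=\{w_n=0\}$ gives $T_S(q)=Qq/(1+\langle c,q\rangle)$ near $0$, with $Q$ invertible.

Let $0\neq\alpha\in\mathbb R^{n-1}$, and choose $h\in\mathcal H$ with $\nabla h(y_+)=(\alpha,0)$. By Lemma 3.2(b), $h$ is constant on the axis. Hence $h(y_-)=h(y_+)$ and $\nabla h(y_-)=(\beta,0)$ with $\beta\ne0$. By (3.4),

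$$\operatorname{sgn}\langle\alpha,\pi_+\rangle=\operatorname{sgn}\langle\beta,\pi_-\rangle\quad\text{on }Z_0.$$

Restriction to $S$ near $0$ shows that $\beta\propto Q^T\alpha$. Thus $\operatorname{sgn}\langle\alpha,\pi_+\rangle=\operatorname{sgn}\langle\alpha,Q\pi_-\rangle$ for all $\alpha$, which proves Step 4.

*Step 5. Construction of the chart.*

Near $x_0=e_1$ we have $\pi_+\ne0$, so $Q\pi_-=\theta\pi_+$ with $\theta>0$ continuous. Put

$$\psi=(\psi',\psi_n):=\frac{(2Q\pi_-,\,1-\theta)}{1+\theta}.$$

Then

$$\pi_+=\frac{\psi'}{1-\psi_n},\qquad Q\pi_-=\frac{\psi'}{1+\psi_n},\qquad\theta=\frac{1-\psi_n}{1+\psi_n}.\tag{3.5}$$

If $\psi(w)=\psi(\tilde w)$ with $w\ne\tilde w$, then $v(w,\tilde w)$ is parallel to both $v(w,y_+)$ and $v(w,y_-)$. By (3.3) this is impossible near $e_1$. So $\psi$ maps a neighbourhood of $e_1$ homeomorphically onto an open ball.

Let $S$ be a regular level set through a point $w$ of that neighbourhood. If $S$ contains $y_+$ or $y_-$, then (3.4) and (3.5) put its image in a hyperplane.

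Otherwise $T_S(q)=M(q)/\ell(q)$ near $\pi_-(w)$, with $M$ and $\ell$ affine. By Step 4, the polynomial $M(q)\wedge Qq$ vanishes on an open set, hence identically. Since $n-1\ge2$, it follows that $M(0)=0$ and that every nonzero vector is an eigenvector of $Q^{-1}M$. After rescaling $\ell$, we may therefore take $M=Q$. Then $\theta=\ell(\pi_-)$ on $S$ near $w$, that is,

$$1-\psi_n=(1+\psi_n)\,\ell\Big(\frac{Q^{-1}\psi'}{1+\psi_n}\Big).$$

When expanded, this is an affine equation in $\psi$. It is nontrivial because it fails at $-e_n$.

In both cases, invariance of domain shows that the image of $S$ fills a neighbourhood of $\psi(w)$ in the hyperplane. □

**Lemma 3.4.** *For $n\ge2$, every flat chart is a $C^k$ diffeomorphism.*

*Proof.* Put $\Psi=(\psi,1)\in\mathbb R^{n+1}$. The assertion is local, so we again take members of $\mathcal H$ as coordinates.

Let $h\in\mathcal H$, $\nabla h(x)\ne0$ and $t_0=h(x)$. Choose a neighbourhood $U\subseteq N$ of $x$ in which the level sets of $h$ are regular and connected. A *frame* for $h$ at $x$ consists of $C^k$ curves $z_1,\dots,z_n$ in $U$, defined near $t_0$, such that $h(z_l(t))=t$ and the vectors $\Psi(z_l(t))$ are independent. It defines linear forms

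$$a(t)=\det\big(\Psi(z_1(t)),\dots,\Psi(z_n(t)),\,\cdot\,\big).$$

By flatness, for $y\in U$ and $t$ near $t_0$,

$$a(t)\Psi(y)=0\iff h(y)=t.\tag{3.6}$$

Let $\nu(t)\ne0$ be the vector of the first $n$ coefficients of $a(t)$.

Suppose $h^1,\dots,h^n$ have independent gradients at $x$. Their level sets meet locally only at $x$, so the corresponding vectors $\nu^i$ are independent. For $y$ near $x$, the point $\psi(y)$ is therefore the unique solution $u$ of the linear system

$$a^i(h^i(y))(u,1)=0,\qquad i=1,\dots,n.\tag{3.7}$$

By Cramer's rule, $\psi$ inherits differentiability, and smoothness up to order $k$, from the $a^i$.

*Differentiability.* First let $h^i$ be the $i$-th coordinate, with frame curves parallel to $e_i$. The image of each such curve runs injectively along a straight line, since it lies in $n-1$ independent hyperplanes. It is thus monotone, and so differentiable almost everywhere. By (3.7), $\psi$ is differentiable at all points near $x$ of a product $X=X_1\times\dots\times X_n$ of sets of full measure.

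Now let $\nabla h(x)$ have no zero component. Each coordinate is a submersion on the level set of $h$ near $x$, so almost every point of this level set near $x$ lies in $X$. We may choose a frame with all $z_l(t_0)$ among these points, and then $a$ is differentiable at $t_0$. Using $n$ such functions in (3.7) shows that $\psi$ is differentiable at $x$. As $x$ was arbitrary, $\psi$ and all the maps $a$ are differentiable everywhere.

*Invertibility.* Differentiating $a(h(y))\Psi(y)=0$ gives

$$D\psi(y)^T\nu(h(y))=\mu(y)\nabla h(y),\qquad\mu(y):=-\dot a(h(y))\Psi(y).\tag{3.8}$$

Suppose $D\psi(x)d=0$ with $d\ne0$. Then $\mu(x)=0$ for every $h$ with $\langle\nabla h(x),d\rangle\ne0$. Using $n$ such functions with independent gradients gives $D\psi(x)=0$. So at each point $D\psi$ is either zero or invertible.

On the connected set $S=U\cap\{h=t_0\}$, the function $\mu$ is the limit of $-a(t)\Psi/(t-t_0)$ as $t\to t_0$. These functions have no zeros on $S$ by (3.6), so $\mu$ does not take both signs there. Since $\mu|_S$ is an affine function of $\psi$, and $\psi(S)$ is open in a hyperplane, $\mu$ vanishes everywhere or nowhere on $S$.

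By (3.8), the alternative "zero or invertible" is therefore locally constant along regular level sets. Applying this to coordinate hyperplanes shows that it is constant on a box around $x$. As $\psi$ is injective, $D\psi$ is invertible there.

*Smoothness.* Assume $\psi\in C^j$ with $0\le j<k$. Then all the maps $a$ are $C^j$. Choose $h^0,\dots,h^n\in\mathcal H$ such that any $n$ of their gradients at $x$ are independent. Near $x$, evaluating $\nu^i$ at $h^i(y)$, write

$$\nu^0=\sum_{i=1}^n\sigma_i\nu^i,\qquad\nabla h^0=\sum_{i=1}^n\tau_i\nabla h^i.$$

The coefficients are nonvanishing $C^j$ functions of $y$. By (3.8), $\sigma_i\mu^i=\tau_i\mu^0$. Hence $D\psi=\mu^0R$ for a matrix function $R$ of class $C^j$.

On each level set of $h^0$, the function $\mu^0$ is affine in $\psi$, and so is of class $C^j$. For $i\ge1$, choose a new frame for $h^i$, close to $x$, each of whose curves lies in a level set of $h^0$. Then $(\psi\circ z_l)'=\mu^0R\dot z_l$ is $C^j$, so the new $a^i$ is $C^{j+1}$. By (3.7), $\psi\in C^{j+1}$. Induction and the inverse function theorem finish the proof. □

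Next we extend one chart to all of $\Omega$. Simple connectedness is not needed.

**Lemma 3.5.** *If $n\ge3$, there is a $C^k$ local diffeomorphism $\varphi:\Omega\to\mathbb R^n$ such that*

$$\operatorname{sgn}\big(h(y)-h(x)\big)=\operatorname{sgn}\langle\nabla h(x),\eta_\varphi(x,y)\rangle\tag{3.9}$$

*for all $x,y\in\Omega$ and all $h\in\mathcal H$ with $\nabla h(x)\ne0$.*

*Proof.* We use flat charts so small that distinct points of a domain are not related by $\sim$. Fix one, $(N,\psi)$, and put $\Psi=(\psi,1)$. For $x\in N$ and $\nabla h(x)\ne0$, define a linear form $a_{h,x}$ on $\mathbb R^{n+1}$ by

$$a_{h,x}\Psi(x)=0,\qquad a_{h,x}D\Psi(x)=\langle\nabla h(x),\cdot\rangle.\tag{3.10}$$

Every nonzero form vanishing at $\Psi(x)$ arises in this way. If $\tilde x\in N$ and $a_{h,x}\Psi(\tilde x)=0$, then $h(\tilde x)=h(x)$ and $a_{h,\tilde x}\propto a_{h,x}$. This follows from flatness and the connectedness of hyperplane sections of a ball.

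Fix $y\in\Omega$. For $x\in N$ with $x\not\sim y$, which excludes at most one point, put

$$E(x)=D\Psi(x)v(x,y),\qquad P(x)=\operatorname{span}\{\Psi(x),E(x)\}.$$

By (3.1), a form vanishing at $\Psi(x)$ and $\Psi(\tilde x)$ cannot take opposite signs at $E(x)$ and $E(\tilde x)$. So these two vectors are dependent modulo $\Psi(x),\Psi(\tilde x)$, and the planes $P(x)$ and $P(\tilde x)$ share a line. The planes span $\mathbb R^{n+1}$. By Lemma 2.3 they have one common line, spanned by a unit vector $\Phi(y)$.

The coefficient of $E(x)$ in $\Phi(y)$ is continuous and nonzero on $N$ minus at most two points. This set is connected, so we can choose the sign of $\Phi(y)$ to make the coefficient positive. Then (3.1) gives

$$a_{h,x}\Phi(y)\ne0\ \Longrightarrow\ \operatorname{sgn}\big(h(y)-h(x)\big)=\operatorname{sgn}a_{h,x}\Phi(y).\tag{3.11}$$

This also holds at the exceptional points $x$, as we see by moving $x$ along the level set.

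Property (3.11) determines $\Phi(y)$ up to a positive factor, even if $x$ is confined to a nonempty open subset of $N$. Indeed, two nonzero vectors with this property are dependent modulo every such $\Psi(x)$. They are therefore parallel, and (3.11) fixes the sign.

If $y\in N$, then $\Phi(y)\propto\Psi(y)$. To see this, note that a form vanishing at $\Psi(x)$ and $\Psi(y)$ also vanishes at $E(x)$, by (3.2). So $\Psi(y)$ lies in every $P(x)$. The sign follows from (3.11) with $\nabla h(y)\ne0$, $x=y-s\nabla h(y)$ and small $s>0$.

Let a second flat chart, with associated maps $\tilde\Psi$ and $\tilde\Phi$, overlap the first. On a small ball the transition map is a diffeomorphism taking hyperplane sections into hyperplanes, and hence segments into lines. By Lemma 2.1, $\tilde\Psi\propto\Lambda\Psi$ there for an invertible matrix $\Lambda$. It follows that $\tilde a_{h,x}\Lambda\propto a_{h,x}$ there. The uniqueness just proved gives $\tilde\Phi\propto\Lambda\Phi$ *on all of* $\Omega$.

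Any two charts are joined by a finite chain of overlapping charts. Hence $\Phi$ is a $C^k$ local diffeomorphism from $\Omega$ to the unit sphere. Moreover (3.11) holds for all $x,y\in\Omega$, with $a_{h,x}$ now defined by putting $\Phi$ in place of $\Psi$ in (3.10). If $a_{h,x}\Phi(y)=0$, then $a_{h,x}\Phi$ takes both signs near $y$, so $h(y)=h(x)$. Thus the two signs in (3.11) always agree.

Take a nonconstant $h\in\mathcal H$. It does not attain its supremum, because its critical points are global minimizers. Choose noncritical points $x_l$ with $h(x_l)\to\sup h$, and let $a$ be a cluster point of the normalized forms $a_{h,x_l}$. Then $a\Phi\le0$ on $\Omega$, and $a\Phi<0$ because $\Phi$ is open. In linear coordinates whose last member is $-a$, we can write $\Phi\propto(\varphi,1)$. The equality of signs then becomes (3.9). □

We can now prove the main theorem.

**Theorem 3.6.** *Let $n\ge3$ and let $(\mathcal F,\mathcal G)$ be a $C^k$-complete class on a connected open set $\Omega\subseteq\mathbb R^n$. The following statements are equivalent.*

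(i) *In every problem* (P) *with $p+m\le3$, every KKT point is a global minimizer.*

(ii) *In every problem* (P)*, every KKT point is a global minimizer.*

(iii) *There is a $C^k$ local diffeomorphism $\varphi:\Omega\to\mathbb R^n$ such that, for all $f\in\mathcal F$, $g\in\mathcal G$ and $x,y\in\Omega$,*

$$f(y)<f(x)\ \Longrightarrow\ f'(x,\eta_\varphi(x,y))<0,$$
$$g(y)\le g(x)\ \Longrightarrow\ g'(x,\eta_\varphi(x,y))\le0 .$$

*The map $\varphi$ is unique up to a projective transformation.*

*Proof.* (iii)⇒(ii). The sum in (2.1) has negative inner product with $\eta_\varphi(x,y)$, so Lemma 2.2 applies. This is Hanson's argument [8].

(ii)⇒(i) is immediate.

(i)⇒(iii). Take $\varphi$ from Lemma 3.5. Let $f(y)<f(x)$ and $\xi\in\partial_Tf(x)$. Then $\xi\ne0$ by (2.1), so we can choose $h\in\mathcal H$ with $\nabla h(x)\propto\xi$. Condition (2.1) for the objective $f$ and the constraint $-h$ forces $h(y)<h(x)$. By (3.9), $\langle\xi,\eta_\varphi(x,y)\rangle<0$. Maximizing over the compact set $\partial_Tf(x)$ gives the first implication.

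Let $g(y)\le g(x)$ and $0\ne\zeta\in\partial_Tg(x)$, and choose $h\in\mathcal H$ with $\nabla h(x)\propto-\zeta$. Condition (2.1) for the objective $h$ and the constraint $g$ forces $h(y)\ge h(x)$. By (3.9), $\langle\zeta,\eta_\varphi(x,y)\rangle\le0$. This gives the second implication.

For any map as in (iii) and any $h\in\mathcal H$, we have $h(y)<h(x)$ if and only if $\langle\nabla h(x),\eta_\varphi(x,y)\rangle<0$. So the map is locally a flat chart. As in Lemma 3.5, two such maps differ locally by a projective transformation. This transformation is the same everywhere because $\Omega$ is connected. □

For differentiable or locally Lipschitz data, the implications in (iii) are exactly the first-order conditions of pseudoconvexity and quasiconvexity in the variable $u=\varphi(x)$. The next result recovers, for all the data, the convex feasible sets and convex strict level sets that serve as hypotheses in the sufficiency theorems recalled in the introduction.

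**Corollary 3.7.** *Let a class satisfy* (iii)*, and let some $f_0\in\mathcal F$ have compact sublevel sets. Then $\varphi$ is a diffeomorphism onto a convex open set, and $f\circ\varphi^{-1}$ is quasiconvex for every $f\in\mathcal F\cup\mathcal G$.*

*Proof.* Let $f\in\mathcal F$, $L=\{f<c\}\ne\emptyset$ and $C=\operatorname{co}\varphi(L)$, an open convex set. Suppose $f(x)\ge c$, and take $\xi\in\partial_Tf(x)$. The affine function

$$u\mapsto\langle\xi,D\varphi(x)^{-1}(u-\varphi(x))\rangle\tag{3.12}$$

is negative on $C$ and zero at $\varphi(x)$. Hence $L=\varphi^{-1}(C)$.

For $f=f_0$, it follows that $\varphi:L\to C$ is a proper local homeomorphism, and so a covering. As $C$ is convex, each component of $L$ is mapped bijectively onto $C$. Any two points of $\Omega$ lie in one component of $L$ when $c$ is large. Thus $\varphi$ is injective, and its image is an increasing union of convex sets. The equality $L=\varphi^{-1}(C)$ now gives quasiconvexity for all $f\in\mathcal F$.

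For $g\in\mathcal G$, let $L=\{g<c\}\neq\emptyset$ and $C=\operatorname{co}\varphi(L)$. Suppose $x\in\varphi^{-1}(C)$, $g(x)>c$ and $\xi\in\partial_Tg(x)$. Then (3.12) is nonpositive on $C$ and vanishes at an interior point, so $\xi=0$. All directional derivatives of $g$ therefore vanish on the open set $\varphi^{-1}(C)\cap\{g>c\}$, and $g$ is locally constant there.

If this set were nonempty, a level set of $g$ would cut out a nonempty, proper, open and closed subset of the connected set $\varphi^{-1}(C)$. Hence $g\le c$ on $\varphi^{-1}(C)$. Since $c$ is arbitrary, $g\circ\varphi^{-1}$ is quasiconvex. □

The theorem also identifies kernels, without any assumption on their regularity.

**Corollary 3.8.** *Let $n\ge3$ and let $\eta:\Omega\times\Omega\to\mathbb R^n$ be any map. Suppose that the $C^k$ functions $h$ satisfying*

$$\operatorname{sgn}\big(h(y)-h(x)\big)=\operatorname{sgn}\langle\nabla h(x),\eta(x,y)\rangle\qquad(x,y\in\Omega)$$

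*have gradients in every direction at every point. Then there is a $C^k$ local diffeomorphism $\varphi$ with $\eta(x,y)\propto\eta_\varphi(x,y)$ for all $x,y$.*

*Proof.* Let $\mathcal F=\mathcal G$ consist of these functions. The class is complete, and pairing with $\eta(x,y)$ verifies (2.1). By (3.9), every linear form has the same sign at $\eta(x,y)$ as at $\eta_\varphi(x,y)$. □

We end with three examples that test the hypotheses. The first shows that non-smooth objectives are needed in (i), and that the number three cannot be lowered.

**Example 3.9.** Let $\Omega$ be the open unit ball in $\mathbb R^n$, $n\ge3$. For a unit vector $u$, let $\kappa_u(x)$ be the negative root $t$ of $\|x-tu\|^2=1$. This function is smooth. With the unit vector $\nu=x-\kappa_u(x)u$ and $d=y-x$, we have

$$\nabla\kappa_u(x)\propto\nu,\qquad\operatorname{sgn}\big(\kappa_u(y)-\kappa_u(x)\big)=\operatorname{sgn}\big(\|d\|^2+2\langle\nu,d\rangle\big).$$

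Every unit vector $\nu$ occurs at $x$, namely for $u\propto\nu-x$. So both classes below are $C^\infty$-complete.

(a) Let $\mathcal F=\{-\kappa_u\}$ and $\mathcal G=\{\kappa_u\}$. A violation of (2.1) with $p=1$ would give

$$\nu_0=\sum_j\lambda_j\nu_j,\qquad2\langle\nu_j,d\rangle\le-\|d\|^2<2\langle\nu_0,d\rangle,\qquad\lambda_j\ge0 .$$

This is impossible, since $\sum\lambda_j\ge1$ by the triangle inequality. So KKT points are global minimizers for $p=1$ and *every* $m$. However, (2.1) fails for $(p,m)=(2,0)$: take $\nu_2=-\nu_1$ and a small nonzero $d\perp\nu_1$. Hence (iii) fails.

(b) Let $\mathcal F=\{\kappa_u\}$ and $\mathcal G=\{-\kappa_u\}$. A violation of (2.1) with $m\le1$ would give $\sum\alpha_i\nu_i=\lambda\nu_0$ with $0\le\lambda\le\sum\alpha_i$, and then

$$-\lambda\|d\|^2\le2\lambda\langle\nu_0,d\rangle<-\|d\|^2\sum\alpha_i,$$

which is absurd. So KKT points are global minimizers whenever $m\le1$, and in particular whenever $p+m\le2$.

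However, (2.1) fails for $(p,m)=(1,2)$. Take independent unit vectors $\nu_1,\nu_2$ for the constraints and $\nu_0\propto\nu_1+\nu_2$ for the objective. Since $n\ge3$, there is a small $d\ne0$ with $2\langle\nu_1,d\rangle=2\langle\nu_2,d\rangle=-\|d\|^2$, and then $2\langle\nu_0,d\rangle<-\|d\|^2$. Again (iii) fails. □

**Example 3.10.** Theorem 3.6 is false for $n=2$. Give $\mathbb R^2$ the complete metric $ds^2+(1+s^2)^2dt^2$, whose curvature is $-2/(1+s^2)$. For a unit speed geodesic $\gamma$, let $h_\gamma(x)$ be the parameter of the point of $\gamma$ nearest to $x$. This Fermi coordinate is a smooth submersion, and its level sets are the geodesics orthogonal to $\gamma$. Distinct geodesics meet at most once, so

$$\operatorname{sgn}\big(h_\gamma(y)-h_\gamma(x)\big)=\operatorname{sgn}Dh_\gamma(x)\big(\exp_x^{-1}y\big).$$

The class $\mathcal F=\mathcal G=\{h_\gamma\}$ is therefore $C^\infty$-complete and satisfies (ii).

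A flat chart would be smooth by Lemma 3.4, and would take geodesics to straight lines. By Beltrami's theorem (see [1]), a metric admitting such a chart has constant curvature on its domain. So there is no flat chart, and (iii) fails. □

**Example 3.11.** Completeness cannot be weakened to the requirement that $\mathcal F$ and $\mathcal G$ separately have gradients in all directions. For $n\ge3$, take the Riemannian product of the surface in Example 3.10 with $\mathbb R^{n-2}$. Let $\mathcal F=\mathcal G$ consist of all smooth geodesically convex functions. Pairing with $\exp_x^{-1}y$ verifies (2.1), so (ii) holds. Squared distances to points have compact sublevel sets, and their gradients take every direction at every point.

Squared distances to complete totally geodesic submanifolds also belong to the class. If (iii) held, then by Corollary 3.7 the map $\varphi$ would take the surface onto a two-dimensional convex set, and its geodesics into straight lines. This contradicts Example 3.10. □

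## References

[1] H. Busemann, *The Geometry of Geodesics*, Academic Press, New York, 1955.

[2] J. Cantwell and D. C. Kay, *Geometric convexity. III: Embedding*, Trans. Amer. Math. Soc. **246** (1978), 211–230.

[3] É. Cartan, *Leçons sur la géométrie des espaces de Riemann*, Gauthier-Villars, Paris, 1928.

[4] B. D. Craven, *Invex functions and constrained local minima*, Bull. Austral. Math. Soc. **24** (1981), 357–366.

[5] J.-P. Dufour, *Familles de courbes planes différentiables*, Topology **22** (1983), 449–474.

[6] J. Dutta and C. S. Lalitha, *Optimality conditions in convex optimization revisited*, Optim. Lett. **7** (2013), 221–229.

[7] H. Groh, *Embedding geometric lattices with topology*, J. Combin. Theory Ser. A **42** (1986), 126–136.

[8] M. A. Hanson, *On sufficiency of the Kuhn-Tucker conditions*, J. Math. Anal. Appl. **80** (1981), 545–550.

[9] M. A. Hanson and B. Mond, *Convex transformable programming problems and invexity*, J. Inform. Optim. Sci. **8** (1987), 201–207.

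[10] R. Hartley and A. Zisserman, *Multiple View Geometry in Computer Vision*, 2nd ed., Cambridge University Press, Cambridge, 2004.

[11] Q. Ho, *Necessary and sufficient KKT optimality conditions in non-convex optimization*, Optim. Lett. **11** (2017), 41–46.

[12] A. Kristály, C. Li, G. López-Acedo and A. Nicolae, *What do 'convexities' imply on Hadamard manifolds?*, J. Optim. Theory Appl. **170** (2016), 1068–1074.

[13] J. B. Lasserre, *On representations of the feasible set in convex optimization*, Optim. Lett. **4** (2010), 1–5.

[14] D. H. Martin, *The essence of invexity*, J. Optim. Theory Appl. **47** (1985), 65–76.

[15] J. E. Martínez-Legaz, *What is invexity with respect to the same η?*, Taiwanese J. Math. **13** (2009), 753–755.

[16] J. E. Martínez-Legaz, *Optimality conditions for pseudoconvex minimization over convex sets defined by tangentially convex constraints*, Optim. Lett. **9** (2015), 1017–1023.

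[17] B. Shiffman, *Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball*, Enseign. Math. **41** (1995), 201–215.

[18] N. Sisarat, R. Wangkeeree and G. M. Lee, *KKT optimality conditions in non-smooth, non-convex optimization*, J. Nonlinear Convex Anal. **19** (2018), 1319–1329.
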